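# An Exponential Gap Between First-Order and Full-Information Feedback in Riemannian Online Convex Optimization with General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean online convex optimization, one subgradient per round gives the same minimax regret as the whole loss function, whichever norm is used to measure the losses. Mirror descent and preconditioning rest on this fact. We show that it can fail on Hadamard manifolds of arbitrarily small curvature.

We consider geodesically convex losses that are $L$-Lipschitz in a general norm, which parallel transport preserves up to a factor of two, and a strongly convex regularizer of range $R^2$. With full information, Riemannian Follow-the-Regularized-Leader has regret at most $2LR\sqrt T$. For every $\varepsilon>0$, every large $d$ and every $T$, we construct a $d$-dimensional instance with curvature parameter $\zeta\le1+\varepsilon$ on which every first-order algorithm has regret
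$$\Omega\big(LR\min\{T,\sqrt{dT}\}/\sqrt{\log d}\big).$$
The player knows the geometry. The bound holds for deterministic players, and for randomized players when the adversary sees the current decision. For bounded $\zeta$ it is tight up to logarithmic factors. Thus an accuracy reached in $O(\log d)$ rounds with full information can require more than $d$ rounds with gradients.

We also show that, for sufficiently large constant $\zeta$, unpreconditioned Riemannian gradient descent has a nearly optimal worst-case dependence on the condition number of the norm.

## 1 INTRODUCTION

In Online Convex Optimization (OCO), a player repeatedly chooses a point $x_t$ in a convex set $\mathcal K$ and pays a convex loss $f_t(x_t)$. The aim is to control the regret
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{Reg}_T=\max_{u\in\mathcal K}\mathrm{Reg}_T(u).$$

Much of the Euclidean theory follows from two principles (Orabona, 2019). First, if the losses are $L$-Lipschitz in some norm and a regularizer of range $R^2$ is strongly convex in that norm, then Follow-the-Regularized-Leader (FTRL) has regret $O(LR\sqrt T)$. Second, each loss may be replaced by its linearization, so one subgradient per round suffices. The freedom to choose the norm is what lets multiplicative weights, mirror descent and AdaGrad (Duchi et al., 2011) improve on plain gradient descent by factors polynomial in the dimension.

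On Hadamard manifolds, the theory has mostly been developed for the Riemannian norm. Riemannian Online Gradient Descent (R-OGD) has regret $O(DL\sqrt{\zeta T})$, where $D$ is the diameter and $\zeta\ge1$ measures curvature (Wang et al., 2023). Fukushima, Hirai and Ito (2026) proved that this bound is tight for R-OGD, and that Riemannian FTRL (R-FTRL) removes the factor $\sqrt\zeta$ by using the entire loss functions. They traced the difference to the fact that a linearized loss need not be geodesically convex, and asked how geometry separates the two feedback models.

For the Riemannian norm, the separation is at most of order $\sqrt\zeta$, so it disappears on nearly flat manifolds. It is natural to expect the same for other norms.

**Research Question:** *Can a first-order algorithm match the guarantee of R-FTRL for a general norm, up to a factor depending only on $\zeta$? If not, how large is the price of first-order feedback?*

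We answer the first question negatively and determine the worst-case price up to logarithmic factors.

### 1.1 Contributions

We use the protocol of Fukushima et al. (2026): the geometry is known, and $f_t$ may depend on $x_1,\dots,x_t$. We allow any norm that parallel transport preserves up to a factor of two. On a flat manifold, this condition ensures that first-order algorithms match the R-FTRL bound up to a constant.

Our first contribution is a lower bound for all first-order algorithms (Theorem 1). There are instances with $\zeta$ arbitrarily close to 1 on which the regret is $\Omega(LR\min\{T,\sqrt{dT}\}/\sqrt{\log d})$. In suitable coordinates, the norm is a fixed diagonal rescaling and the regularizer is its square. The bound persists when the player sees each loss on a ball of radius $cR/\sqrt{\log d}$ around its decision. For bounded $\zeta$, an exponential-weights algorithm matches it up to logarithms.

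Our second contribution concerns the condition number $\chi$ of the norm relative to the metric. R-OGD ignores the norm, and its bound becomes nontrivial after about $\zeta\chi^2$ rounds. For every $\delta>0$, we give instances with $\zeta$ bounded in terms of $\delta$ on which all first-order algorithms have nearly linear regret for $\chi^{2-\delta}$ rounds (Theorem 2).

These results use specially constructed manifolds. We complement them with a statement about every strictly negatively curved Hadamard manifold. There, gradient descent with a smooth time-independent preconditioner and a small constant step has linear regret, unless the preconditioner is a constant scalar (Theorem 3).

Table 1: Worst-case regret. The bold lower bound is new. It holds for each fixed bound on $\zeta$ greater than 1. Tildes hide logarithms of $d$ and $T$.

| Geometry and norm | Full information | First-order upper bound | First-order lower bound |
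|---|---|---|---|
| Flat, general norm | $O(LR\sqrt T)$ | $O(LR\sqrt T)$ | $\Omega(LR\sqrt T)$ |
| Hadamard, Riemannian norm | $O(DL\sqrt T)$ | $O(DL\sqrt{\zeta T})$ | $\Omega(DL\sqrt{\zeta T})$ for R-OGD, $T\ge\zeta$ |
| Hadamard, general norm | $O(LR\sqrt T)$ | $\tilde O(LR\min\{T,\sqrt{\zeta dT}\})$ | $\boldsymbol{\tilde\Omega(LR\min\{T,\sqrt{dT}\})}$ |

### 1.2 Related Work

The parameter $\zeta$ comes from Zhang and Sra (2016). Criscitiello and Boumal (2023) studied whether it is necessary in offline optimization. Criscitiello (2026) and Wu et al. (2026) proved the matching $\Omega(\zeta/\epsilon^2)$ query lower bound for deterministic methods on hyperbolic spaces of unrestricted dimension. Roux et al. (2025) obtained curvature-independent regret through implicit updates. These works, like Fukushima et al. (2026), use the Riemannian norm, where the gap between the feedback models is bounded in terms of $\zeta$.

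In linear spaces, mirror descent is nearly optimal for very general norms (Srebro et al., 2011), and it extends to position-dependent norms (Antonakopoulos et al., 2020). Bécigneul and Ganea (2019) discussed the difficulty of defining coordinatewise step sizes intrinsically, and developed adaptive methods on product manifolds. Jiang et al. (2026) proposed a Riemannian version of mirror descent. Our results limit the norm-adapted regret guarantees that any such method can have on general Hadamard manifolds.

Several ingredients have precedents:

- Our adversary traverses a tree, as in the swap-regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024).
- Encoding a force in a metric goes back to Eisenhart (1928). Obtaining negative curvature from a convex warping function goes back to Bishop and O'Neill (1969).
- Our losses contain a wall in the spirit of Nemirovski (1994).
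- Our first-order upper bound combines barycentric exponential weights (Paris, 2021) with the fixed-point idea of Gordon et al. (2008).
- The loop argument in Theorem 3 appears in Euclidean form in Barakat et al. (2026) and Soleymani et al. (2026). Our addition there is the rigidity caused by curvature.

## 2 PRELIMINARIES

A Hadamard manifold $\mathcal M$ is complete, simply connected and nonpositively curved. Any two points $x,u$ are joined by a unique geodesic $\gamma:[0,1]\to\mathcal M$. It depends continuously on its endpoints, and $\dot\gamma(0)=\exp_x^{-1}(u)$. We write $|v|_{\mathcal M}$ for the Riemannian norm and $\mathrm{Rm}$ for the curvature tensor.

A set is *g-convex* if it contains the geodesics between its points. A function is *g-convex* if it is convex along geodesics. A vector $g\in T_x\mathcal M$ is a subgradient of $f$ at $x$ if $f(u)\ge f(x)+\langle g,\exp_x^{-1}(u)\rangle$ for all $u$ in the domain.

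For a curvature lower bound $\kappa\le0$ and a diameter $D$, put
$$\zeta=\sqrt{|\kappa|}D\,\coth\big(\sqrt{|\kappa|}D\big),$$
with $\zeta=1$ when $\kappa=0$. Then $\sqrt{|\kappa|}D\le\zeta\le1+|\kappa|D^2/3$.

## 3 PROBLEM SETTINGS

An *instance* consists of $\mathcal M$, $\mathcal K$, $\|\cdot\|$, $\psi$, $R$ and $L$ as below. All of these are known to the player.

**Assumption 1.** *$\mathcal M$ is a $d$-dimensional Hadamard manifold with sectional curvatures in $[\kappa,0]$. The set $\mathcal K$ is compact and g-convex, with nonempty interior and Riemannian diameter $D$.*

**Assumption 2.** *$\|\cdot\|$ is a continuous family of norms on the tangent spaces over $\mathcal K$. Parallel transport along any geodesic segment in $\mathcal K$ multiplies norms by at most 2.*

**Assumption 3.** *The regularizer $\psi:\mathcal K\to[0,R^2]$ is $C^2$, and $(\psi\circ\gamma)''\ge\|\dot\gamma\|^2$ along every geodesic in $\mathcal K$.*

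**Assumption 4.** *Each loss $f_t$ is g-convex, and $|f_t(\gamma(1))-f_t(\gamma(0))|\le L\int_0^1\|\dot\gamma\|$ along every geodesic in $\mathcal K$.*

The choice $\|\cdot\|=|\cdot|_{\mathcal M}$, with $\psi$ equal to half the squared distance from a point of $\mathcal K$, recovers the setting of Fukushima et al. (2026). The *condition number* $\chi$ is the ratio of the largest to the smallest value of $\|v\|/|v|_{\mathcal M}$.

We consider three kinds of feedback.

- *Full information* reveals $f_t$.
- *First-order feedback* reveals $f_t(x_t)$ and a subgradient $g_t$ at $x_t$ of dual norm at most $L$.
- *$\rho$-local feedback* reveals, in addition to first-order feedback, the values of $f_t$ at all points joined to $x_t$ by a curve in $\mathcal K$ of $\|\cdot\|$-length at most $\rho$.

The adversary chooses $f_t$ after seeing $x_t$. Against a deterministic player, this is equivalent to fixing the losses and reported subgradients in advance.

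## 4 REGRET UPPER BOUNDS

The bounds in this section follow from standard arguments, given in Appendix A.

### 4.1 Full-Information Feedback

R-FTRL plays
$$x_t=\arg\min_{x\in\mathcal K}\Big\{\frac{\psi(x)}{\eta}+\sum_{s<t}f_s(x)\Big\}.$$

**Proposition 1.** *Under Assumptions 1–4, R-FTRL with $\eta=R/(L\sqrt T)$ has $\mathrm{Reg}_T\le2LR\sqrt T$. If $\kappa=0$, a first-order algorithm has $\mathrm{Reg}_T\le4LR\sqrt T$.*

### 4.2 First-Order Feedback

**Proposition 2.** *Under Assumptions 1–4, every algorithm has $\mathrm{Reg}_T\le6LRT$, and R-OGD has $\mathrm{Reg}_T\le9\chi LR\sqrt{\zeta T}$. There is also a deterministic first-order algorithm with*
$$\mathrm{Reg}_T\le15LR\sqrt{dT(\zeta+\log T)}.$$

Compared with Proposition 1, these bounds lose a factor of either $\chi$ or $\sqrt d$. We next show that both losses are essentially unavoidable.

## 5 REGRET LOWER BOUNDS

### 5.1 Lower Bounds for All First-Order Algorithms

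**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ with the following property. For every $\varepsilon\in(0,1]$, $d\ge d_0$ and $T\ge1$, there is a $d$-dimensional instance satisfying Assumptions 1–3 with $\zeta\le1+\varepsilon$. On this instance, for every possibly randomized algorithm with $(cR/\sqrt{\log d})$-local feedback, some adversary that sees the current decision and obeys Assumption 4 forces*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{cLR}{\sqrt{\log d}}\min\{T,\sqrt{dT}\}.$$
*A single instance serves all $T\le d$.*

On that instance, the average regret of a first-order player can be kept at least $cLR/\sqrt{\log d}$ for $d$ rounds. R-FTRL reaches half of this value in $O(\log d)$ rounds.

Taking $d=T$ also excludes every first-order guarantee of the form $F(\zeta)LR\,T^{1-a}$, for any function $F$ and any $a>0$. Since the theorem allows local feedback, higher derivatives and short proximal steps do not help.

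**Theorem 2.** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. For every $X\ge C_\delta$, there is an instance satisfying Assumptions 1–3 with $\chi\le X$ and $\zeta\le C_\delta$. On this instance, for every first-order algorithm and every $T\le X^{2-\delta}$, an adversary as in Theorem 1 forces*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{c_\delta LRT}{\sqrt{\log X}}.$$
*The same statement holds with $\zeta\le1+\delta$ and the range $T\le X^{1-\delta}$.*

Consequently, the factor $\chi$ in the bound for R-OGD cannot be replaced by $F(\zeta)\chi^{1-a}$, with $a>0$, for any first-order algorithm.

### 5.2 Idea of the Construction

Fukushima et al. (2026, Proposition 1) observed that a first-order player effectively competes against the vector fields $x\mapsto\exp_x^{-1}(u)$. We design a manifold on which these fields encode a counter.

Points have coordinates $(z,x^1,\dots,x^k)$, with $k$ of order $\log d$. The high-dimensional coordinate $z$ accommodates exponentially many nearly orthogonal directions, and each direction encodes a secret.

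A geodesic leaving $z=0$ in such a direction soon crosses a thin slab, where it is deflected. Because of the deflection, the comparator appears to have its $j$th block at a target that depends on the player's first $j-1$ blocks. When the player moves an earlier block, all later targets become unknown again.

The adversary reveals each target one coordinate at a time. A player who strays from the conditional mean of a target can be charged without learning anything. The player is therefore led through $m^k$ independent prediction problems, where $m$ is the size of a block.

Two difficulties remain.

- The deflection must come from a metric of small, nonpositive curvature. We give successive blocks geometrically decreasing Riemannian lengths, which makes the dependence on earlier blocks small in the Riemannian norm.
- The losses must be g-convex and Lipschitz in $\|\cdot\|$. The interpolation lemma of Fukushima et al. controls only the Riemannian Lipschitz constant, and can lose a factor of $\chi$. We replace it with a construction that uses the closeness of the slab to the player.

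Appendix B gives the full proof.

### 5.3 Preconditioned Gradient Descent

Let $Q$ be a smooth field of positive definite self-adjoint operators on the tangent spaces over $\mathcal K$. Consider
$$x_{t+1}=\mathcal P_{\mathcal K}\big(\exp_{x_t}(-\eta\,Q(x_t)^{-1}g_t)\big),\tag{1}$$
where $\mathcal P_{\mathcal K}$ is the Riemannian projection. When $Q$ is a constant multiple of the identity, this is R-OGD.

**Theorem 3.** *Suppose that Assumption 1 holds, that $d\ge2$, and that all sectional curvatures over $\mathcal K$ are negative. Suppose that $Q$ is not a constant multiple of the identity, and fix $x_1$ in the interior of $\mathcal K$. Then there are $c,\eta_0>0$, depending on these data, such that for every $\eta\in(0,\eta_0]$ and every $T$, some g-convex losses that are 1-Lipschitz in the Riemannian norm force the method (1) to have $\mathrm{Reg}_T\ge cT$.*

The proof is in Appendix C.

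## 6 CONCLUSION AND DISCUSSION

The guarantee of FTRL extends to general norms on Hadamard manifolds, but the reduction to linear losses does not. The worst-case price of first-order feedback jumps from a constant at zero curvature to about $\sqrt d$ as soon as any negative curvature is allowed. Hence $\zeta$ alone does not govern the gap between the feedback models.

The lower bounds have three restrictions. They do not cover randomized players facing an adversary that cannot see the current decision. The manifolds in Theorems 1 and 2 are compactly supported perturbations of hyperbolic space, so these theorems make no claim about symmetric spaces. For $T>d$, the manifold in Theorem 1 depends on $T$.

We also leave open whether the range $T\le X^{2-\delta}$ in Theorem 2 can be attained with $\zeta$ close to 1.

# Supplementary Materials

## A PROOF OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Let $F_t=\psi/\eta+\sum_{s<t}f_s$, and let $\gamma$ join $x_t$ to $x_{t+1}$. Minimality and Assumption 3 give
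$$F_t(x_{t+1})-F_t(x_t)\ge\frac1\eta\int_0^1(1-s)\|\dot\gamma\|^2ds,\qquad F_{t+1}(x_t)-F_{t+1}(x_{t+1})\ge\frac1\eta\int_0^1s\|\dot\gamma\|^2ds.$$
Add these inequalities and put $\ell=\int_0^1\|\dot\gamma\|$. Then
$$\ell^2/\eta\le f_t(x_t)-f_t(x_{t+1})\le L\ell,$$
so $f_t(x_t)-f_t(x_{t+1})\le\eta L^2$. Moreover, $f_t(x_{t+1})\le F_{t+1}(x_{t+1})-F_t(x_t)$. Telescoping gives $\sum_t(f_t(x_{t+1})-f_t(u))\le R^2/\eta$. Thus $\mathrm{Reg}_T\le R^2/\eta+\eta L^2T$.

If $\kappa=0$, then $\mathcal M=\mathbb R^d$. The functions $\langle g_t,\cdot-x_t\rangle$ are convex, and they are $2L$-Lipschitz by Assumption 2. Apply the first part to them. □

*Proof of Proposition 2.* The velocity of a geodesic $\gamma:[0,1]\to\mathcal K$ is parallel, so its norm varies by a factor of at most 2. Therefore
$$2R^2\ge\psi(\gamma(0))+\psi(\gamma(1))-2\psi(\gamma(\tfrac12))\ge\tfrac1{16}\max_s\|\dot\gamma(s)\|^2.$$
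Hence $\|\dot\gamma\|\le6R$, which proves the first claim.

Choose $a$ with $a|v|_{\mathcal M}\le\|v\|\le\chi a|v|_{\mathcal M}$. Then $D\le6R/a$, and the Riemannian Lipschitz constant is at most $L'=\chi aL$. The second claim follows from the bound $\frac32DL'\sqrt{\zeta T}$ for R-OGD (Wang et al., 2023, Theorem 5).

For the last claim, let $\tilde f_t(u)=\langle g_t,\exp_{x_t}^{-1}(u)\rangle$. Then $|\tilde f_t|\le B:=6LR$ and $\mathrm{Reg}_T(u)\le-\sum_t\tilde f_t(u)$. Let $\mu_t$ be the probability measure on $\mathcal K$ with density proportional to $\exp(-\eta\sum_{s<t}\tilde f_s)$. Play its Fréchet mean $x_t$, which lies in $\mathcal K$.

Since $\int\exp_{x_t}^{-1}(u)\,d\mu_t(u)=0$, we have $\int\tilde f_t\,d\mu_t=0$ whatever $g_t$ is. Hoeffding's lemma, applied in each round, gives
$$\int e^{\eta\,\mathrm{Reg}_T(u)}d\mu_1(u)\le e^{\eta^2B^2T/2}.$$

Contract $\mathcal K$ along geodesics toward an optimal comparator $u^*$ by the factor $1/T$. On the contracted set, $\mathrm{Reg}_T(u)\ge\mathrm{Reg}_T-B$. By Rauch comparison, the Jacobian of $\exp_{u^*}$ on the ball of radius $D$ lies in $[1,e^{d\zeta}]$. The contracted set therefore has $\mu_1$-measure at least $T^{-d}e^{-d\zeta}$. It follows that
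$$\mathrm{Reg}_T\le B+\frac{d(\zeta+\log T)}\eta+\frac{\eta B^2T}2.$$
Optimizing $\eta$ completes the proof. □

## B PROOF OF THEOREMS 1 AND 2

In this appendix, $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\nabla$ are Euclidean. The constants $c,C$ are absolute, while $c_m,C_m$ depend only on $m$. Their values may change between occurrences. Derivatives are measured in operator norm, so no constant depends on the dimension.

Both theorems follow from one construction.

**Proposition 3.** *Let $m\ge2$ and $k\ge1$ be integers, let $n=m^k$, and let $0<\tau\le10^{-5}$. For every $d\ge C_mn$ there is a $d$-dimensional instance with*
$$\zeta\le1+C\tau\sqrt m,\qquad\chi\le C_m(C\sqrt m/\tau)^k,\qquad L\le C_m,\qquad R\le C_m\sqrt k.$$
*Whenever $\tau\le10^{-5}\sqrt{n/T}$, every algorithm with $c_m$-local feedback can be forced to have $\mathbb E[\mathrm{Reg}_T]\ge c_m\min\{T,\sqrt{nT}\}$ on this instance.*

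Put $r=m^{-1/2}$ and $\beta=r/1000$. Points are written $p=(z,x)$, where $z\in\mathbb R^N$, $x=(x^1,\dots,x^k)\in(\mathbb R^m)^k$ and $N=d-mk$.

Let $\phi$ be a smooth radial function with values in $[0,1]$, equal to 1 on $|\cdot|\le1/4$ and to 0 on $|\cdot|\ge1/3$. We use the same radial profile in every dimension.

### B.1 Secrets and Potentials

A *node* is a word $v\in[m]^{j-1}$ with $1\le j\le k$. We write $v|l$ for its prefix of length $l$. A *secret* $\sigma$ consists of a sign $\sigma_0$ and a unit vector $b_v\in\{\pm r\}^m$ for each node $v$. There are at most $2^{2n+1}$ secrets.

For $v=(i_1,\dots,i_{j-1})$ and $1\le l<j$, define the *center* $o_v^l$ by keeping the first $i_l-1$ coordinates of $b_{v|(l-1)}$ and setting the others to zero. If two nodes of equal length first differ at position $l$, their $l$th centers are at least $r$ apart. Hence the summands of
$$B_\sigma^j(x)=\sum_{v\in[m]^{j-1}}b_v\prod_{l<j}\phi\Big(\frac{x^l-o_v^l}{r}\Big)$$
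have disjoint supports. In particular, $|B_\sigma^j|\le1$, and
$$B_\sigma^j(x)=b_v\quad\text{if }|x^l-o_v^l|\le r/4\text{ for all }l<j.\tag{2}$$

Let $M=C_0/\tau$ for a large absolute constant $C_0$, and let $q=r/M$. For a small $w>0$ chosen below, put $w_j=wq^{j-1}$ and $y^j=w_jx^j$.

Choose a smooth radial function $H$ on $\mathbb R^m$ that equals $\frac12|\cdot|^2$ on the ball of radius $M$ and satisfies $|\nabla H|\le2M$ and $0\preceq\nabla^2H\preceq I$. Define
$$J_j=(1+\tau)\,\phi(x^j/M)\,\langle x^j,B_\sigma^j(x)\rangle,\qquad U_\sigma=\sum_{j=1}^kw_j^2\big(\tau H(x^j)-J_j\big),\qquad G_\sigma^l=w_l^{-2}\nabla_{x^l}U_\sigma.$$

**Lemma 1.** *As a function of $y$, the potential satisfies $U_\sigma(0)=0$, $|\nabla_yU_\sigma|\le Cw$ and $0\preceq\nabla_y^2U_\sigma\preceq2\tau I$. If $|x^j|\le5$ for all $j$, then*
$$\big|G_\sigma^l-\tau x^l+(1+\tau)B_\sigma^l\big|\le\tau r,\qquad|G_\sigma^l|\le2.\tag{3}$$

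*Proof.* Consider a direction $Y$ in the $y$ coordinates. It corresponds to $X^l=Y^l/w_l$ in the $x$ coordinates. For $s=1,2$, the product rule gives
$$|\partial_Y^sJ_j|\le CM\Big(\frac{|X^j|}M+\sum_{l<j}\frac{|X^l|}r\Big)^s=\frac{CM}{(Mw_j)^s}\Big(|Y^j|+\sum_{l<j}q^{j-l-1}|Y^l|\Big)^s.$$
The case $s=1$, together with $\tau|\nabla H|\le2C_0$ and $q\le1/2$, gives the gradient bound.

Let $\mathcal I=\{l:|x^l|\le M\}$. The function $J_j$ vanishes near $x$ unless $\{1,\dots,j\}\subseteq\mathcal I$. The case $s=2$ and Cauchy–Schwarz therefore give
$$\sum_jw_j^2|\partial_Y^2J_j|\le\frac CM\sum_{l\in\mathcal I}|Y^l|^2\le\tau\sum_{l\in\mathcal I}|Y^l|^2$$
when $C_0$ is large. The terms containing $H$ contribute between $\tau\sum_{l\in\mathcal I}|Y^l|^2$ and $\tau|Y|^2$. This proves the Hessian bound.

When all $|x^j|\le5$, the cutoffs $\phi(x^j/M)$ equal 1. The term $j=l$ contributes exactly $\tau x^l-(1+\tau)B_\sigma^l$ to $G_\sigma^l$. The terms $j<l$ contribute nothing. The terms $j>l$ contribute at most $\sum_{j>l}Cq^{2(j-l)}/r\le Cr/M^2\le\tau r$. This proves (3). □

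### B.2 The Manifold

Assign to each secret a unit vector $a_\sigma\in\mathbb R^N$ with two properties. Flipping $\sigma_0$ negates $a_\sigma$. Every other pair of distinct secrets satisfies
$$|\langle a_\sigma,a_{\sigma'}\rangle|\le\beta^2/800.$$
Normalized random sign vectors achieve this when $N\ge C_mn$, by Hoeffding's inequality and a union bound. Write $h_\sigma(z)=\langle a_\sigma,z\rangle$.

Call $\sigma$ *active* at $z$ if $h_\sigma(z)\ge\beta$. Suppose that $|z|\le20$ and that $K$ secrets are active. Summing their vectors gives
$$K^2\beta^2\le400\,(K+K^2\beta^2/800),$$
so $K\le800/\beta^2$. No two active vectors are opposite. Their Gram matrix therefore has norm at most 2.

Fix a smooth convex function $\omega:\mathbb R\to[0,\infty)$, depending only on $m$, such that:

- $\omega=0$ on $(-\infty,\beta]$ and $\omega(1)=1$;
- $\omega''$ is supported in $[\beta,2\beta]$ and $\omega''\le C/\beta$.

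Then $0\le\omega'\le2$. The function $\Phi(z)=\sum_\sigma\omega(h_\sigma(z))$ is convex, and it is $C_m$-Lipschitz on $|z|\le20$.

Let $P=(z,y)$ and $0<\theta\le\tau$. On the ball $\mathcal M=\{|P|<2/\sqrt\theta\}$, define the metric
$$\mathsf g=\lambda\,|dP|^2+S,\qquad\lambda=(1-\theta|P|^2/4)^{-2},\qquad S=2\phi(P/40)\sum_\sigma\omega''(h_\sigma)\,U_\sigma\,dh_\sigma^2.$$
The first term is the hyperbolic metric of curvature $-\theta$. Let
$$\mathcal O=\{p:|z|<5\text{ and }|x^j|<5\text{ for all }j\}.$$

**Lemma 2.** *Let $w=c_m\theta$ with $c_m$ sufficiently small. Then $(\mathcal M,\mathsf g)$ is a Hadamard manifold with sectional curvatures in $[-C\tau\sqrt m,0)$. Its geodesics in $\mathcal O$ satisfy*
$$\ddot z=E^0,\qquad\ddot x^l=\sum_\sigma\omega''(h_\sigma)\,\dot h_\sigma^2\,G_\sigma^l(x)+E^l,\qquad\max_{0\le l\le k}|E^l|\le C_m\theta|\dot p|^2.\tag{4}$$

*Proof.* The tensor $S$ is supported in $|P|\le20$, where at most $C_m$ secrets are active at any point. By Lemma 1, $S$ and its first derivatives in $P$ are bounded by $C_mw$. The same bound holds for its second derivatives, except for the terms in which both derivatives fall on $U_\sigma$. In particular,
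$$\tfrac12|dP|^2\le\mathsf g\le2|dP|^2\quad\text{on }|P|\le20.\tag{5}$$
The metric is complete, because it is hyperbolic outside a compact set.

For constant, Euclidean-orthonormal vectors $X,Y$, the numerator of the sectional curvature is
$$\partial_X\partial_Y\mathsf g(X,Y)-\tfrac12\partial_X^2\mathsf g(Y,Y)-\tfrac12\partial_Y^2\mathsf g(X,X)+\mathsf g(\Gamma_{XY},\Gamma_{XY})-\mathsf g(\Gamma_{XX},\Gamma_{YY}),$$
where $\Gamma$ denotes the Christoffel symbols. Compare this with the same expression for the hyperbolic metric. On $|P|\le20$, it equals
$$-\theta\lambda^2-\phi(P/40)\sum_\sigma\omega''(h_\sigma)\,\nabla_P^2U_\sigma[Z_\sigma,Z_\sigma]+O(C_mw),$$
where $Z_\sigma=dh_\sigma(Y)X-dh_\sigma(X)Y$.

By Lemma 1, the sum is nonnegative. The Gram bound gives $\sum_{\sigma\text{ active}}|Z_\sigma|^2\le4$, so the sum is at most $C\tau/\beta$. Choose $w$ so that the error term is at most $\theta/2$. With (5), this proves the curvature bounds.

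On $\mathcal O$ we have $|P|\le10$, so the outer cutoff equals 1. We also have $|\dot P|\le|\dot p|$. Since $\nabla\lambda=\theta\lambda^{3/2}P$, the Euler–Lagrange equation for $y^l$, divided by $w_l$, reads
$$\lambda\ddot x^l=-\dot\lambda\,\dot x^l+\tfrac12\theta\lambda^{3/2}|\dot P|^2x^l+\sum_\sigma\omega''(h_\sigma)\dot h_\sigma^2G_\sigma^l.$$
Here $|\lambda-1|\le C\theta$ and $|\dot\lambda|\le C\theta|\dot P|$. By (3), the last sum has norm at most $C_m|\dot z|^2$. This gives (4) for $l\ge1$.

Finally, all first derivatives of $\mathsf g$ in $P$ are bounded by $C_m\theta$. Hence $|\ddot z|\le C_m\theta|\dot P|^2$. □

### B.3 The Norm, the Regularizer and the Feasible Set

For a constant $A\ge1$ depending only on $m$, define
$$\|(z,x)\|^2=A^2k|z|^2+|x|^2,\qquad\psi(p)=\|p\|^2,\qquad R=10A\sqrt k.$$
We use this norm in every tangent space. On $\mathcal O$ we have $\|p\|\le R$. By (4),
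$$R\|\ddot p\|\le C_m\big(1/A+A^2k\theta\big)\|\dot p\|^2.$$
Choose $A$ large, and then take $\theta=c_m\tau/k$ with $c_m$ small. This ensures that
$$\|\ddot p\|\le\frac{\|\dot p\|^2}{100R}\quad\text{along geodesics in }\mathcal O.\tag{6}$$

Differentiating $\psi$ twice and using (6) gives $(\psi\circ\gamma)''\ge\|\dot\gamma\|^2$ in $\mathcal O$. This is the inequality in Assumption 3.

By (6), the unit tangent of a geodesic changes by at most $0.03$ over a $\|\cdot\|$-length of $3R$. Since $\mathcal O$ has diameter at most $2R$, every geodesic segment in $\mathcal O$ has length less than $3R$. Polarizing (6) bounds the Christoffel map by $1/(100R)$ as a bilinear map. Parallel transport along such a segment therefore multiplies norms by at most $e^{0.03}$. This gives Assumption 2.

Put
$$\psi_0=\tau r\,\psi/R^2,\qquad\Lambda=10\,\mathrm{Lip}(\Phi)+2000,$$
where the Lipschitz constant is taken on $|z|\le20$. Then $0\le\psi_0\le\tau r$ on $\mathcal O$, and $\Lambda\le C_m$.

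Call a function *elementary* if it has the form
$$F(p)=\langle e,x^l\rangle+\sum_\sigma\mu_\sigma\,\omega(h_\sigma(z))+(\text{an affine function of }z),$$
with $e\in\mathbb R^m$ and $\mu_\sigma\in\mathbb R$. Call it *admissible at $p$* if
$$\langle e,G_\sigma^l(x)\rangle+\mu_\sigma\ge0\quad\text{for every }\sigma\text{ with }h_\sigma(z)\in[\beta,2\beta].$$

**Lemma 3.** *Suppose the constant in $\theta=c_m\tau/k$ is sufficiently small. Let $f:\mathcal O\to\mathbb R$ be $\Lambda$-Lipschitz for $|\cdot|$. Suppose that for each $p\in\mathcal O$ there is an elementary $F\le f$ that is admissible at $p$ and has $F(p)=f(p)$. Then $f+\psi_0$ is convex along every geodesic in $\mathcal O$.*

*Proof.* Since $F$ touches $f$ from below, $|\nabla F(p)|\le\Lambda$. By (4), the second derivative of $F$ at $p$ along a geodesic is at least
$$\sum_\sigma\omega''(h_\sigma)\dot h_\sigma^2\big(\langle e,G_\sigma^l\rangle+\mu_\sigma\big)-2\Lambda C_m\theta|\dot p|^2\ge-2\Lambda C_m\theta|\dot p|^2.$$
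The second derivative of $\psi_0$ is at least $\tau r|\dot p|^2/(100A^2k)$, which outweighs this error when $c_m$ is small.

Thus, along the geodesic, $f+\psi_0$ is touched from below at each point by a smooth function with positive second derivative there. Subtracting a chord cannot then leave an interior maximum. Hence $f+\psi_0$ is convex. □

Define
$$\Theta=\max\{|z|,|x^1|,\dots,|x^k|\}+2\Phi+\psi_0,\qquad\mathcal K=\{p\in\mathcal O:\Theta(p)\le4\}.$$
The set $\mathcal K$ is compact and Euclidean-convex, and it contains a neighborhood of the origin. It also contains each comparator
$$u_\sigma=(a_\sigma,0),$$
because $\Phi(a_\sigma)=1$.

Since $|G_\sigma^l|\le2$, Lemma 3 shows that $\Theta$ is convex along geodesics in $\mathcal O$. Consider the pairs in $\mathcal K\times\mathcal K$ whose connecting geodesic lies in $\mathcal K$. They form a nonempty closed set. This set is also relatively open: nearby geodesics lie in $\mathcal O$, and convexity of $\Theta$ then keeps them in $\mathcal K$. By connectedness, $\mathcal K$ is g-convex.

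By (5), $D\le C$, so $\zeta\le1+C\tau\sqrt m$. The same estimate gives
$$\chi\le2\max\{A\sqrt k,\,1/w_k\}\le C_m(C\sqrt m/\tau)^k.$$

### B.4 The Losses

The next lemma produces a function that is linear near the player and has the desired value at the hidden comparator.

**Lemma 4.** *Fix a secret $\sigma$, a node $v\in[m]^{j-1}$ and a unit vector $e\in\mathbb R^m$. Let $\bar p=(\bar z,\bar x)\in\mathcal K$ satisfy $|\bar z|\le\beta/4$ and $|\bar x^l-o_v^l|\le r/8$ for all $l<j$. Then there is a function $f$ satisfying the hypotheses of Lemma 3 such that*

*(a) $f(p)=\langle e,x^j-\bar x^j\rangle$ whenever $|p-\bar p|\le\beta/4$;*

*(b) $f(\bar p)-f(u_\sigma)=(1+\tau)\langle e,\bar x^j-b_v\rangle-2\tau r$.*

*Proof.* Write $h=h_\sigma$. For $l\le j$, put
$$\bar G^l=\tau\bar x^l-(1+\tau)b_{v|(l-1)},\qquad\nu^l=\bar x^l+\bar G^l,\qquad\Delta^l(p)=x^l-\bar x^l+h\nu^l-\omega(h)\bar G^l.$$
Then $|\bar G^l|\le2$ and $|\nu^l|\le6$. By (2) and (3), on $\mathcal O$,
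$$|G_\sigma^j(x)-\bar G^j|\le2\tau r\quad\text{if }|x^l-\bar x^l|\le r/8\text{ for all }l\le j.\tag{7}$$

Let $\ell$ be the affine function that agrees with $\omega$ on $[2\beta,\infty)$. Define
$$\Xi(z)=8\big(\Phi(z)-\ell(h)\big)+1000\max_{\sigma'\ne\sigma}\big(h_{\sigma'}-\beta/2\big)_+,\qquad W=2\max_{l\le j}|\Delta^l|+\Xi-\frac r{16},$$
$$f=\max\{\langle e,\Delta^j\rangle,\,W\}-h\langle e,\nu^j\rangle+2\tau r\,\omega(h).$$
Convexity of $\omega$ gives $\Xi\ge0$. Each $\Delta^l$ is 11-Lipschitz, and it follows that $f$ is $\Lambda$-Lipschitz. We now find an admissible elementary minorant at each $p\in\mathcal O$.

**Case 1: $W(p)\ge\langle e,\Delta^j(p)\rangle$.** Keep the branch $W$. Replace $\max_l|\Delta^l|$ by a function $\langle e',\Delta^l\rangle$, with $|e'|\le1$, that attains it at $p$. Replace the maximum in $\Xi$ by an affine piece that attains it at $p$.

The result is an elementary minorant that touches $f$ at $p$. Its vector is $2e'$, and its coefficients are
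$$\mu_{\sigma'}=8\quad(\sigma'\ne\sigma),\qquad\mu_\sigma=8-2\langle e',\bar G^l\rangle+2\tau r\ge4.$$
It is admissible because $|\langle2e',G_{\sigma'}^l\rangle|\le4$ for every secret $\sigma'$.

**Case 2: $W(p)<\langle e,\Delta^j(p)\rangle$.** In this case $\max_l|\Delta^l|+\Xi\le r/16$ at $p$. No secret $\sigma'\ne\sigma$ is active, since that would give $\Xi\ge r/2$.

Keep the branch $\langle e,\Delta^j\rangle$. This gives an elementary minorant with vector $e$ and $\mu_\sigma=2\tau r-\langle e,\bar G^j\rangle$. If $h\in[\beta,2\beta]$, then $\omega(h)\le2\beta$, and
$$|x^l-\bar x^l|\le r/16+12\beta+4\beta\le r/8\qquad(l\le j).$$
Admissibility now follows from (7).

To prove (a), let $|p-\bar p|\le\beta/4$. Then $|z|\le\beta/2$, so $\Phi$ and the last term of $\Xi$ vanish. Also $-\ell(h)\le2(2\beta-h)\le5\beta$ and $|\Delta^l|\le4\beta$. Hence
$$W\le48\beta-r/16<-4\beta\le\langle e,\Delta^j\rangle.$$
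The terms containing $h$ then cancel in $f$, which gives (a).

At $u_\sigma$ we have $h=\omega(h)=1$, $\Delta^l=0$ and $\Xi=0$. Thus $f(u_\sigma)=-\langle e,\nu^j\rangle+2\tau r$. Since $f(\bar p)=0$ and $\nu^j=(1+\tau)(\bar x^j-b_v)$, this proves (b). □

### B.5 The Adversary

*Proof of Proposition 3.* It remains to specify $L$ and prove the regret bound.

Let $s$ be the least odd integer with $s\ge T/n$, so that $s\le3\max\{1,T/n\}$. Divide $ns$ rounds into phases of length $s$, indexed by $[m]^k$ in lexicographic order. Only the first $T$ rounds are played. If round $t$ lies in phase $(i_1,\dots,i_k)$, write $v_t=(i_1,\dots,i_{k-1})$.

Draw independent uniform signs $\xi_1,\dots,\xi_{ns}$. For each node $v\in[m]^{k-1}$, let the $i$th coordinate of $b_v$ be $r$ times the majority of the signs in phase $(v,i)$. Draw all other signs of $\sigma$ independently and uniformly.

Let $\mathcal F_t$ be generated by the player's random seed, the signs $\xi_1,\dots,\xi_{t-1}$, and the centers $o_{v_{t'}}^l$ for $t'\le t$ and $l<k$. For $j<k$, these centers reveal exactly the first $i_j-1$ coordinates of $b_{v_t|(j-1)}$. The sign $\sigma_0$ is independent of everything else. Therefore
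$$\mathbb E[a_\sigma\mid\mathcal F_t]=0,\qquad\mathbb E[b_{v_t|(j-1)}\mid\mathcal F_t]=o_{v_t}^j\quad(j<k).\tag{8}$$

After seeing the decision $p_t=(z_t,x_t)$, the adversary plays $f_t=f+\psi_0$. The function $f$ is given by the first applicable rule:

1. If $|z_t|>\beta/4$, take $f(p)=\langle z_t/|z_t|,\,z-z_t\rangle$.
2. If $|x_t^j-o_{v_t}^j|>r/8$ for some $j<k$, take the least such $j$. Apply Lemma 4 at $p_t$ with the node $v_t|(j-1)$ and the unit vector in the direction $x_t^j-o_{v_t}^j$.
3. Otherwise, apply Lemma 4 at $p_t$ with the node $v_t$ and $e=-\xi_t\mathbf e_{i_k}$, where $\mathbf e_i$ is the $i$th standard basis vector.

By Lemma 3, every $f_t$ is g-convex on $\mathcal K$. Since $\|\cdot\|\ge|\cdot|$, it satisfies Assumption 4 with $L=\Lambda+1$. It is smooth near $p_t$, and the adversary reports its Riemannian gradient.

By Lemma 4(a), the $(\beta/4)$-local feedback is determined by $p_t$, the current centers and $\xi_t$. It follows by induction that $p_t$ is $\mathcal F_t$-measurable.

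Let $\mathrm{maj}_t$ be the majority sign of the phase containing $t$, and put $\pi_t=\mathbb E[\xi_t\,\mathrm{maj}_t\mid\mathcal F_t]$. Majority is monotone, so $0\le\pi_t\le1$. By (8), Lemma 4(b) and $0\le\psi_0\le\tau r$,
$$\mathbb E\big[f_t(p_t)-f_t(u_\sigma)\mid\mathcal F_t\big]+3\tau r\ \ge\ \begin{cases}\beta/4&\text{under rule 1},\\ r/8&\text{under rule 2},\\ r\pi_t&\text{under rule 3}.\end{cases}$$
In every case, the right-hand side is at least $\beta\pi_t/4$. By symmetry and Khintchine's inequality,
$$\mathbb E[\pi_t]=\frac{\mathbb E|\xi_1+\dots+\xi_s|}{s}\ge\frac1{\sqrt{3s}}\ge\frac13\min\{1,\sqrt{n/T}\}.$$
Summing over $t$ and using the bounds on $\tau$, we obtain
$$\mathbb E[\mathrm{Reg}_T]\ge r\Big(\frac{\min\{T,\sqrt{nT}\}}{12000}-3\tau T\Big)\ge\frac r{20000}\min\{T,\sqrt{nT}\}.\qquad\square$$

### B.6 Choice of Parameters

*Proof of Theorem 1.* Take $m=2$, and take the largest $k$ that Proposition 3 allows in dimension $d$. Then $cd\le n\le d$ and $k\le\log_2d$. Put
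$$\tau=c'\varepsilon\min\{1,\sqrt{d/T}\}$$
for a small absolute constant $c'$. This choice meets both conditions on $\tau$ and gives $\zeta\le1+\varepsilon$. It does not depend on $T$ when $T\le d$. Since $L\le C$ and $R\le C\sqrt{\log d}$, Proposition 3 gives the stated feedback radius and regret. □

*Proof of Theorem 2.* Take $\tau=10^{-5}$. Proposition 3 gives $\chi\le C_mK^k$ with $K=C\sqrt m$. Choose $m$, depending on $\delta$, so that $K^{2-\delta/2}\le m$. Then $\zeta$ is bounded in terms of $\delta$.

Let $k$ be the largest integer with $C_mK^k\le X$. For large $X$,
$$n\ge(K^k)^{2-\delta/2}\ge c_mX^{2-\delta/2}\ge X^{2-\delta},\qquad LR\le C_m\sqrt{\log X}.$$
Proposition 3 with $T\le n$ proves the first statement.

For the second, take $\tau=c\delta/\sqrt m$ with $c$ small, so that $\zeta\le1+\delta$. Now $K=Cm/\delta$. Choose $m$ with $K^{1-\delta/2}\le m$, and repeat the argument. □

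## C PROOF OF THEOREM 3

In this appendix, inner products and derivatives are Riemannian, and constants may depend on $\mathcal M$, $\mathcal K$, $Q$ and $x_1$. For $u\in\mathcal K$, define the one-form
$$\alpha_u(Y)=\langle Q(x)Y,\exp_x^{-1}(u)\rangle,\qquad Y\in T_x\mathcal M.$$

**Step 1: some $\alpha_u$ is not closed in the interior of $\mathcal K$.** Suppose that all of them are closed. Fix an interior point $x$, and put $u=\exp_x(v)$ for small $v$. Let $\mathrm{Rm}_vX=\mathrm{Rm}(X,v)v$. The standard expansion of the Hessian of the squared distance gives
$$\nabla_X\exp_{\cdot}^{-1}(u)=-X+\tfrac13\mathrm{Rm}_vX+O(|v|_{\mathcal M}^3).$$
Therefore
$$0=d\alpha_u(X,Y)=\big\langle(\nabla_XQ)Y-(\nabla_YQ)X,\,v\big\rangle+\tfrac13\big\langle(Q\,\mathrm{Rm}_v-\mathrm{Rm}_vQ)X,\,Y\big\rangle+O(|v|_{\mathcal M}^3).$$

The linear and quadratic terms in $v$ vanish separately. In particular, $Q$ commutes with every $\mathrm{Rm}_v$. Negative curvature implies that $\ker\mathrm{Rm}_v=\mathbb Rv$ for $v\ne0$. So every nonzero vector is an eigenvector of $Q$, and $Q=\varphi I$ for a function $\varphi$.

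The linear term now gives $d\varphi(X)Y=d\varphi(Y)X$ for all $X,Y$. Since $d\ge2$, it follows that $d\varphi=0$. The interior of $\mathcal K$ is connected and dense in $\mathcal K$, so $\varphi$ is constant. This contradicts the hypothesis.

**Step 2: forcing linear regret.** By Step 1 and Stokes' theorem, there are a point $u$ and a piecewise smooth loop in the interior of $\mathcal K$ with $I=\oint\alpha_u>0$. By adding a path and its reverse, we may assume that the loop starts at $x_1$.

Divide the loop into $K=\lceil C/\eta\rceil$ arcs of equal length. The subgradients
$$g_t=-\eta^{-1}Q(x_t)\exp_{x_t}^{-1}(x_{t+1})$$
drive the method (1) through the division points. For large $C$, they satisfy $|g_t|_{\mathcal M}\le1/\sqrt2$.

Lemma 2 of Fukushima et al. (2026) states that, for any $x,u\in\mathcal K$ and $g\in T_x\mathcal M$, there is a g-convex, $\sqrt2|g|_{\mathcal M}$-Lipschitz function $f$ with subgradient $g$ at $x$ and $f(x)-f(u)=-\langle g,\exp_x^{-1}(u)\rangle$. With these losses, the regret against $u$ over one lap is
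$$\frac1\eta\sum_{t=1}^K\alpha_u\big(\exp_{x_t}^{-1}(x_{t+1})\big)=\frac{I+O(\eta)}\eta\ge c'K$$
for all sufficiently small $\eta$.

If $T\ge K$, play as many complete laps as possible and use zero losses afterwards. The regret is at least $c'T/2$.

If $T<K$, then $\eta T\le C$. Fix $u'\in\mathcal K$ with $u'\ne x_1$, and use $f_t=b\,\mathrm{dist}(\cdot,u')$ in every round. Projection is nonexpansive, so the iterates travel a total distance of at most $Cb\max_x\|Q(x)^{-1}\|_{\mathrm{op}}$. For a small constant $b\in(0,1]$, this is at most $\mathrm{dist}(x_1,u')/2$. The regret is then at least $bT\,\mathrm{dist}(x_1,u')/2$. □
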